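# Beyond the Threshold: Exact Limits for Median and Trimmed Mean Estimation in Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In an infinite-armed bandit, arm means are drawn from an unknown distribution and are seen only through noisy pulls. Wang, Baharav, Han, Jiao and Tse (2022) found that two distributions whose medians are $2\varepsilon$ apart can become almost indistinguishable once the noise passes a threshold, which they located up to arbitrarily small powers of $\varepsilon$. We find this threshold with its exact constant, and determine the least KL divergence on both sides of it, for the median and the trimmed mean. When all arms are pulled equally often, the optimal sample complexities have order $\varepsilon^{-3}/\log(1/\varepsilon)$ and $\varepsilon^{-8/3}/\log(1/\varepsilon)$. We give both leading constants at every fixed error probability below $1/2$. For online algorithms we determine the exponent of the sample complexity as a function of the number of pulls allowed per arm. The lower bounds use Gaussian noise, while the matching algorithms need only a bound on the noise variance.

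## 1 Introduction

In the infinite-armed bandit problem, each new arm has a mean $X$ drawn from an unknown distribution $F$, and a pull returns $X$ plus noise. Wang et al. (2022) studied how many pulls are needed to estimate a functional $g(F)$ to accuracy $\varepsilon$. An *offline* algorithm, in their sense, pulls each of $n$ arms $m$ times. An *online* algorithm chooses each pull using past observations.

With Gaussian noise, an offline algorithm sees $n$ samples of $F*\mathcal N(0,\sigma^2)$, where $\sigma^2=1/m$. Its limits over a class $\mathcal F$ are governed by

$$\mathrm{KL}_\sigma(\varepsilon)=\inf\big\{D_{\rm KL}\big(F_1*\mathcal N(0,\sigma^2)\,\|\,F_2*\mathcal N(0,\sigma^2)\big):F_1,F_2\in\mathcal F,\ |g(F_1)-g(F_2)|\ge2\varepsilon\big\}.\tag{1}$$

For the median, Wang et al. showed that this quantity has order $\varepsilon^2$ when $\sigma\le c\sqrt\varepsilon$, and is below every power of $\varepsilon$ when $\sigma\ge\varepsilon^{1/2-\theta}$. This places the offline complexity between $\varepsilon^{-3+\theta}$ and $\varepsilon^{-3}$. How far their algorithm can be improved depends on what happens between the two regimes.

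We resolve this transition. Suppose the density is at least $c_1$ at the median and is $c_2$-Lipschitz nearby. Put

$$\sigma_*^2=\frac{4c_1}{\pi^2c_2}\,\varepsilon\log\frac1\varepsilon,\qquad\rho=\frac{\sigma^2}{\sigma_*^2}.$$

We prove that, for $\sigma\le1/\log(1/\varepsilon)$,

$$\mathrm{KL}_\sigma(\varepsilon)=\begin{cases}\big(8c_1^2(1-\rho)^2+o(1)\big)\varepsilon^2,&\rho\le1,\\[2pt] \varepsilon^{(1+o(1))(3+\rho)/2},&\rho\ge1.\end{cases}$$

Thus there is a critical noise level. Below it, noise changes only the constant, which vanishes quadratically at $\rho=1$. Above it, noise changes the exponent. The trimmed mean has a similar transition at a different scale. Table 1 lists the consequences for sample complexity.

| Functional | Threshold $\sigma_*^2$ | Offline | Online, at most $1/(\rho\sigma_*^2)$ pulls per arm | Wang et al. (offline; online) |
|---|---|---|---|---|
| Median | $\Theta(\varepsilon L)$ | $\Theta(\varepsilon^{-3}/L)$ | $\varepsilon^{-2-\rho/2+o(1)}$ | $O(\varepsilon^{-3})$; $\tilde O(\varepsilon^{-2.5})$ |
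| Trimmed mean | $\Theta(\varepsilon^{2/3}L)$ | $\Theta(\varepsilon^{-8/3}/L)$ | $\varepsilon^{-\max\{2,\,4/3+\rho\}+o(1)}$ | $\tilde O(\varepsilon^{-3})$; $\tilde O(\varepsilon^{-2.5})$ |

*Table 1: Here $L=\log(1/\varepsilon)$ and $\rho>0$ is fixed. Every $\Theta$ entry is obtained with its exact constant. The assumptions are in Section 2.*

The sample complexities, including the offline constants, are unchanged if the noise is unknown and differs between arms, provided its variance is at most one.

Section 2 states the problem. Section 3 gives the algorithms, and Section 4 gives the matching lower bounds and the main theorems. Proofs are in the appendices.

### 1.1 Related works

Three lower bounds in Wang et al. (2022) exceed rates that we attain: the offline bound for the trimmed mean, and the online bounds of $\varepsilon^{-5/2+\theta}$ for both functionals. Their assumptions constrain $F$ only within about $\sqrt\varepsilon$ of the quantiles. For these three results we use wider windows, so the classes differ. Their hard pairs do lie in our classes, however, and so cannot give the stated bounds. The distribution functions in their trimmed mean pair differ by $O(\varepsilon)$ on an interval of length $O(\sqrt\varepsilon)$, so the trimmed means are only $O(\varepsilon^{3/2})$ apart. Their online argument charges each heavily sampled arm the divergence of a typical arm, although the learner can select those arms to lie near the quantile.

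The same model is studied as nested simulation. Gordy and Juneja (2010) obtain cost $\varepsilon^{-3}$ with equal replication. For tail probabilities, Giles and Haji-Ali (2019) obtain $\varepsilon^{-5/2}$ with unequal nonadaptive replication and $\varepsilon^{-2}L^2$ with adaptive replication. They also obtain $\varepsilon^{-2}$ for expected shortfall. Crépey et al. (2024) obtain $\varepsilon^{-2}L^{5/2}$ for quantiles, and Wang, Li and Yang (2026) give minimax rates for tail probabilities under margin conditions. The online exponent $2$ without a cap on pulls is therefore known. Our online contribution is the exact price of the cap. Jackknife corrections improve on equal-replication plug-in estimators under additional smoothness and noise assumptions (Jochmans and Weidner, 2024).

Logarithmic gains over plug-in estimators are known for learning all of $F$ in Wasserstein distance, with Bernoulli rewards (Vinayak et al., 2019) and under moment assumptions (arXiv:2612.50815). Those results give orders of magnitude for a global loss. We know of no earlier determination of the transition in (1) or of the offline constants.

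We borrow several tools. Band-limited kernels and oscillating alternatives are classical in deconvolution (Carroll and Hall, 1988; Fan, 1991). Cai and Low (2011) derive an exact minimax constant from a best approximation problem. Taylor expansions estimated by U-statistics appear in Zhou et al. (2021) and Koltchinskii and Li (2023). Our online algorithm follows the multilevel screening idea of Giles and Haji-Ali. Our online lower bound uses Wang et al.'s division into lightly and heavily sampled arms.

## 2 Problem formulation

An arm is a random reward distribution with mean $X\sim F$. Arms are i.i.d., and the pulls of an arm are independent draws from it. In the *Gaussian model* the rewards are $\mathcal N(X,1)$. In the *general model* we assume only that every arm has variance at most one. We prove sample complexity lower bounds in the Gaussian model and upper bounds in the general model.

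We let $\varepsilon\to0$ with the other parameters fixed. Set $k=2$ for the median and $k=3$ for the trimmed mean. Fix a window radius $r=r(\varepsilon)\to0$ satisfying $r\ge\varepsilon^b$ for some constant $b<1/k$.

**Definition 1.** $F$ is *regular at level $p$* if there is a point $q$ with $F(q)=p$ such that $F$ has a $c_2$-Lipschitz derivative on $[q-r,q+r]$ and $F'(q)\ge c_1$. Here $c_1,c_2>0$.

**Assumption 1 (median).** $F$ is regular at level $1/2$, and $g(F)=q$.

**Assumption 2 (trimmed mean).** $F$ is regular at levels $\alpha$ and $1-\alpha$, where $0<\alpha<1/2$. The quantiles $q_1<q_2$ satisfy $F'(q_i)\le c_3$ and $|q_i|\le c_4$, where $c_3>c_1$ and $c_4>0$. The functional is $g(F)=\mathbb E[X\mid q_1\le X\le q_2]$.

Let $\mathcal F$ be the corresponding class. Fix $\delta\in(0,1/2)$. An estimator is *$(\varepsilon,\delta)$-PAC* if $\mathbb P(|\hat g-g(F)|>\varepsilon)\le\delta$ on every instance with $F\in\mathcal F$. Budgets are deterministic.

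| Functional | $k$ | $\gamma=2-3/k$ | Favard constant $K_k$ | $A$ | $V$ |
|---|---|---|---|---|---|
| Median | 2 | $1/2$ | $\pi^2/8$ | $c_2K_2/c_1$ | $1/(4c_1^2)$ |
| Trimmed mean | 3 | $1$ | $\pi^3/24$ | $2c_2K_3/(1-2\alpha)$ | $c_4^2/(1-2\alpha)^2$ |

*Table 2: Constants for the two functionals.*

The critical frequency, number of pulls and noise level are

$$\omega_*=(A/\varepsilon)^{1/k},\qquad m_*=\frac{\omega_*^2}{\gamma L},\qquad\sigma_*^2=\frac1{m_*}.\tag{2}$$

Let $u_2(x)=\mathbf 1\{x\ge0\}$ and $u_3(x)=\max\{x,0\}$. For $t=(t_1,t_2)$, the function $w_t(x)=t_2-u_3(t_2-x)+u_3(t_1-x)$ clips $x$ to $[t_1,t_2]$. Under Assumption 2, if $|t_i-q_i|\le r$, then

$$(1-2\alpha)g(F)=\mathbb Ew_t(X)-\alpha(t_1+t_2)+O(|t-q|^2).\tag{3}$$

Indeed, the identity is exact at $t=q=(q_1,q_2)$, and the main term has gradient $(F(t_1)-\alpha,\,1-\alpha-F(t_2))=O(|t-q|)$.

The influence functions of the median and the trimmed mean are

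$$\psi_F(x)=\frac{1/2-\mathbf 1\{x\le q\}}{F'(q)}\qquad\text{and}\qquad\psi_F(x)=\frac{w_q(x)-\mathbb Ew_q(X)}{1-2\alpha}.$$

They are uniformly bounded, with mean zero and variance at most $V$.

We write $\mathrm{negl}$ for a quantity that is $O(\varepsilon^N)$ for every $N$, and call it negligible. All error terms are uniform over instances. The density of $\mathcal N(0,\sigma^2)$ is $\varphi_\sigma$, and $\bar\Phi$ is the standard normal tail.

## 3 Offline and online algorithms

### 3.1 Estimation from one arm

We replace $u_k$ by a nearly best approximation with frequencies below $\omega$, and estimate that approximation with almost no bias. Let $\mathcal D$ be the space of real Schwartz functions whose Fourier transform $\hat J(\xi)=\int J(x)e^{-i\xi x}dx$ has compact support in $(-1,1)$.

**Lemma 1.** For $k\in\{2,3\}$ and $\eta>0$ there is $J\in\mathcal D$ with $\int J=1$ and $\int xJ=0$ such that
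$$\|G*J-G\|_\infty\le(1+\eta)K_k\|G^{(k)}\|_\infty$$
whenever $G^{(k-1)}$ is Lipschitz.

Put $J_\omega(x)=\omega J(\omega x)$ and $u_{k,\omega}=u_k*J_\omega$. Let $w_{t,\omega}$ be $w_t$ with $u_3$ replaced by $u_{3,\omega}$.

> **Algorithm 1 (one-arm estimator).** The input is a smooth function $\phi$ and $m\ge L^6$ pulls $Y_i$ of one arm. Let $D=\lceil L^3\rceil$.
>
> 1. Split the first $\lfloor m/L\rfloor$ pulls into $4D+5$ equal blocks, discarding any remainder. Let $\tilde X$ be the median of the block means.
> 2. Let $U_j(z)$ be the average of $\prod_{i\in S}(Y_i-z)$ over all $j$-element sets $S$ of the last $m-\lfloor m/L\rfloor$ pulls.
> 3. Return $W_m[\phi]=\sum_{j=0}^D\phi^{(j)}(\tilde X)\,U_j(\tilde X)/j!$.

**Lemma 2.** Suppose $m\ge L^6$, $\omega^2=O(mL)$ and $\|\phi^{(D+1)}\|_\infty=O(\omega^{D+1})$. Put $\mu=(1-2/L)m$. For every arm with mean $x$ and variance at most one,
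$$\mathbb EW_m[\phi]=\phi(x)+\mathrm{negl},\qquad\mathbb E\big(W_m[\phi]-\phi(x)\big)^2\le2\sum_{j\ge1}\frac{\phi^{(j)}(x)^2}{j!\,\mu^j}+\mathrm{negl}.$$

Averaging over the arm gives the basic trade-off between bias and variance.

**Lemma 3.** Let $F$ be regular at some level, with quantile $q$ and $f=F'(q)$. Suppose $|t-q|\le r/2$, $m\asymp m_*$, $\omega^2=O(mL)$, and $\omega r\ge\varepsilon^{-c}$ for a constant $c>0$. For either $k\in\{2,3\}$, the error $R=W_m[u_{k,\omega}(t-\cdot)]-u_k(t-X)$ on a new arm satisfies
$$|\mathbb ER|\le(1+\eta)c_2K_k\omega^{-k}+\mathrm{negl},\qquad\mathbb ER^2\le Cf\omega^{3-2k}e^{\omega^2/m}+C/m.$$

Take $\omega=\lambda\omega_*$ and $m\sim m_*/\rho$, with $\lambda,\rho>0$ fixed. The bias passed on to $g$ is at most $|\mathbb ER|/c_1$ for the median. For the trimmed mean, each endpoint contributes at most $|\mathbb ER|/(1-2\alpha)$. By (2),

$$\text{bias in }g\ \le\big((1+\eta)\lambda^{-k}+o(1)\big)\varepsilon,\qquad\mathbb ER^2\le f\varepsilon^{\gamma(1-\rho\lambda^2)+o(1)}+o(1).\tag{4}$$

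Frequencies with $\rho\lambda^2<1$ therefore add no variance to first order. The threshold $\rho=1$ is where these frequencies stop being enough to bring the bias below $\varepsilon$.

### 3.2 Offline estimation algorithm

The offline algorithm uses a vanishing fraction of its arms to locate the quantiles by bisection. It then averages Algorithm 1 over the remaining arms.

**Proposition 1.** Fix $\rho>0$ and let $m\sim m_*/\rho$.

(a) Fix $a>0$ and $\beta>\rho^{k/2}$, and let $n\sim a^2V/\varepsilon^2$. There is an offline estimator with
$$(\hat g-g(F))/\varepsilon=Z+B+o_{\mathbb P}(1).$$
Here $\varepsilon Z$ is the average of $\psi_F(X_i)$ over $(1-o(1))n$ arms, $B$ is independent of $Z$, and $|B|\le\beta$.

(b) If $\rho\ge1$, $\theta>0$ and $n\ge\varepsilon^{-2-\gamma(\rho-1)-\theta}$, there is an offline estimator with $\mathbb P(|\hat g-g(F)|\ge\varepsilon)\to0$.

In part (a), the central limit theorem shows that along any sequence of instances, every subsequential limit of $Z$ is a centered normal law with variance at most $a^{-2}$.

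### 3.3 Online estimation algorithm

The online algorithm splits $u_{k,\omega}$ into dyadic frequency levels. It abandons an arm once the arm is seen to be too far from the quantile to matter at the current level. This saves pulls only if mass cannot accumulate just outside the window. For online results we therefore take $r=\varepsilon^{o(1)}$, for example $r=1/L$. This covers every distribution that is regular on a fixed window.

**Proposition 2.** Let $r=\varepsilon^{o(1)}$, fix $\rho,\theta>0$, and let $m\sim m_*/\rho$. There is an online algorithm that pulls no arm more than $m$ times, uses at most $\varepsilon^{-\max\{2,\,4/k+\gamma\rho\}-\theta}$ pulls, and has $\mathbb P(|\hat g-g(F)|>\varepsilon)\to0$.

## 4 Lower bounds via thresholding

The hardest instances move $g$ in two ways at once. A rapid oscillation near the quantiles moves it as far as possible while staying hidden under the noise. A smooth tilt supplies the rest of the displacement.

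**Lemma 4.** Fix $\beta,\lambda,\eta>0$ with $\beta\lambda^k<1$, and let $L/\omega_*\le\tau\le L^{-1/2}$. There are a density $f_0$ and a bounded function $\zeta$, both independent of $\varepsilon$, and a function $h=h_\varepsilon$ with the following properties.

(a) $\int\zeta f_0=0$ and $0<\int\zeta^2f_0\le(1+\eta)/V$.

(b) For fixed $\theta\in\mathbb R$, $\iota\in\{0,\pm1\}$ and small $\varepsilon$, the function $f_0(1+\theta\varepsilon\zeta)+\iota h$ is the density of some $F_{\theta,\iota}\in\mathcal F$, and $g(F_{\theta,\iota})=(\theta+\iota\beta+o(1))\varepsilon$.

(c) For $0\le\sigma\le1$, put $v_\sigma=(h*\varphi_\sigma)/(f_0*\varphi_\sigma)$ and $Q=\lambda^2\omega_*^2\sigma^2/(1+\sigma^2/\tau^2)$. Then
$$\|v_\sigma\|_\infty^2\le C\omega_*^{-2}e^{-Q},\qquad\chi_\sigma^2:=\int v_\sigma^2\,(f_0*\varphi_\sigma)\le C\tau\omega_*^{-2}e^{-Q}.$$

### 4.1 Thresholding for offline algorithms

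**Theorem 1 (the transition).** Let $\sigma\le1/L$ and $\rho=\sigma^2/\sigma_*^2$, which may vary with $\varepsilon$. For the median and the trimmed mean,
$$\mathrm{KL}_\sigma(\varepsilon)=\begin{cases}\Big(\dfrac2V\,(1-\rho^{k/2})^2+o(1)\Big)\varepsilon^2,&\rho\le1,\\[8pt] \varepsilon^{(1+o(1))\,(2+\gamma(\rho-1))},&\rho\ge1.\end{cases}$$

For example, for the median with $\sigma=\varepsilon^{1/2-\theta}$ and $0<\theta<1/2$, the divergence is $\exp(-(A+o(1))\varepsilon^{-2\theta})$.

Below the threshold, the problem behaves like estimating a normal mean with an unknown bias of size up to $\rho^{k/2}\varepsilon$. The best design balances this bias against the number of arms. Define

$$\kappa_k(\delta)=\inf\Big\{\frac{a^2}\rho:\ a>0,\ 0<\rho<1,\ \bar\Phi\big(a(1-\rho^{k/2})\big)+\bar\Phi\big(a(1+\rho^{k/2})\big)\le\delta\Big\}.\tag{5}$$

**Theorem 2 (offline sample complexity).** In both the Gaussian and the general model, the least value of $nm$ for an $(\varepsilon,\delta)$-PAC offline algorithm is $(1+o(1))\,\kappa_k(\delta)\,V\,m_*/\varepsilon^2$. For the median and the trimmed mean this is asymptotic to, respectively,
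$$\frac{\pi^2c_2\,\kappa_2(\delta)}{16c_1^3}\cdot\frac{\varepsilon^{-3}}{\log(1/\varepsilon)}\qquad\text{and}\qquad\frac{\pi^2c_4^2\,(c_2/12)^{2/3}\,\kappa_3(\delta)}{(1-2\alpha)^{8/3}}\cdot\frac{\varepsilon^{-8/3}}{\log(1/\varepsilon)}.$$

To see the size of $\kappa_k$, let $\bar\Phi(z_\delta)=\delta$. The constraint in (5) requires $a(1-\rho^{k/2})\ge z_\delta$, and it holds if $a(1-\rho^{k/2})\ge z_{\delta/2}$. Optimizing over $\rho$ gives
$$z_\delta^2\le\frac{\kappa_k(\delta)}{(1+1/k)^2(k+1)^{2/k}}\le z_{\delta/2}^2.$$
In particular, $\kappa_2(\delta)\sim\frac{27}2\log(1/\delta)$ as $\delta\to0$.

### 4.2 Thresholding for online algorithms

An online learner can choose its heavily sampled arms to be the most informative ones. We therefore use the uniform bound on $v_\sigma$ in Lemma 4 in place of its average.

**Theorem 3 (online sample complexity with a cap).** Let $r=\varepsilon^{o(1)}$, fix $\rho>0$, and allow at most $m\sim m_*/\rho$ pulls per arm. In both models, the least budget of an $(\varepsilon,\delta)$-PAC online algorithm is
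$$\varepsilon^{-\max\{2,\ 4/k+\gamma\rho\}+o(1)}.$$

The two functionals now behave differently. For the median the exponent is $2+\rho/2$, so every cap on this scale has a polynomial price. For the trimmed mean the exponent stays at $2$ until $\rho=2/3$, which is a second threshold, distinct from the offline one.

## 5 Conclusion

We located the noise threshold for the median and the trimmed mean, and derived from it exact offline constants and exact online exponents under a cap on pulls. The offline constants combine the Favard constants of approximation theory with a normal estimation problem with bounded bias. Among all noise of variance at most one, Gaussian noise is least favorable at this level of precision, and knowing the noise law gives no advantage. The results are asymptotic, and we make no claim that Algorithm 1 is practical at moderate accuracy. Adaptation to unknown $c_1,c_2$ and the subpolynomial factors in Theorem 3 are not addressed here.

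## A Proofs of upper bounds for offline algorithms

### A.1 Proof of Lemma 1

We use the Bohr–Favard inequality (see Hörmander, 1954). It states that if $G$ is real and bounded, $G^{(k-1)}$ is Lipschitz, and the distribution $\hat G$ vanishes on $(-1,1)$, then $\|G\|_\infty\le K_k\|G^{(k)}\|_\infty$.

Take $J_0\in\mathcal D$ with $\hat J_0=1$ near zero, and define $e_0$ by $\hat e_0=(1-\hat J_0)/(i\xi)^k$. The function $\hat e_0$ and all its derivatives are integrable. Hence $e_0$ is bounded and rapidly decreasing. It is real, and $e_0^{(k)}=\delta_0-J_0$, where $\delta_0$ is the unit mass at zero.

Suppose $\|v\|_\infty\le1$ and $(d*v)(0)=0$ for all $d\in\mathcal D$. Then $\hat v$ vanishes on $(-1,1)$, so $J_0*v=0$ and $(e_0*v)^{(k)}=v$. The Bohr–Favard inequality gives $|(e_0*v)(0)|\le K_k$. By the Hahn–Banach theorem, the $L^1$ distance from $e_0$ to $\mathcal D$ is at most $K_k$.

Choose $d\in\mathcal D$ with $\|e_0-d\|_1\le(1+\eta)K_k$, and put $J=J_0+d^{(k)}$. Then $\hat J=1+O(\xi^2)$ at zero, which gives the two moment conditions. Finally, $G-G*J=(e_0-d)*G^{(k)}$. ∎

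### A.2 Proof of Lemma 2

Each block has $\ell\asymp m/L^4$ pulls. If $|\tilde X-x|>y$, at least half of the block means are more than $y$ from $x$. Chebyshev's inequality and a union bound over sets of blocks give

$$\mathbb P(|\tilde X-x|>y)\le(s/y)^{4D+5},\qquad s=2/\sqrt\ell=O(L^2/\sqrt m).\tag{6}$$

Integrating, $\mathbb E|\tilde X-x|^{2i}\le2s^{2i}$ for $i\le D+1$.

Let $P$ be the Taylor polynomial of $\phi$ of degree $D$ at $\tilde X$. The identity $U_i(z)=\sum_j\binom ij(x-z)^{i-j}U_j(x)$ gives
$$W_m[\phi]=\sum_{j=0}^DP^{(j)}(x)\,U_j(x)/j!.$$
For $1\le j\le D$, the variables $U_j(x)$ are centered, orthogonal and independent of $\tilde X$. They satisfy $\mathbb EU_j(x)^2\le\binom{m-\lfloor m/L\rfloor}j^{-1}\le j!/\mu^j$. Therefore
$$\mathbb E\big[W_m[\phi]\mid\tilde X\big]=P(x),\qquad\operatorname{Var}\big(W_m[\phi]\mid\tilde X\big)\le\sum_{j=1}^D\frac{P^{(j)}(x)^2}{j!\,\mu^j}.$$

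It remains to replace $P$ by $\phi$. Taylor's theorem and the moment bound give
$$\sum_{j=0}^D\frac{\mathbb E(P^{(j)}(x)-\phi^{(j)}(x))^2}{j!\,\mu^j}\le C\sum_{i+j=D+1}\frac{(\omega^2/\mu)^j}{j!}\Big(\frac{(\omega s)^i}{i!}\Big)^2.$$
Here $\omega^2/\mu=O(L)$ and $\omega s=O(L^{5/2})$. In each term one index is at least $D/2$, and the corresponding factor is at most $e^{-D}$. The other factor is at most $e^{O(L^{5/2})}$. The sum is thus negligible, and both claims follow. ∎

### A.3 Proof of Lemma 3

For every $N$ there is $C_N$ such that, for all $j\ge0$ and $x\ne0$,

$$|u_{k,\omega}^{(j)}(x)-u_k^{(j)}(x)|\le C_N\,\omega^{j+2-k}(1+\omega|x|)^{-N}.\tag{7}$$

For $j=0$ this also holds at $x=0$. By scaling it suffices to check $\omega=1$. For $j<k-1$, use $\int J=1$, $\int xJ=0$ and the decay of $J$. For $j\ge k-1$ the left side is $|J^{(j+1-k)}(x)|$. Since $\hat J$ has compact support in $(-1,1)$, the derivatives of $\xi^i\hat J(\xi)$ of order at most $N$ are bounded uniformly in $i$. Fourier inversion gives (7).

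On the window we have $F'=f(1+O(r))$, so $f\le1/r$ for small $\varepsilon$. For large $N$,
$$\mathbb E(1+\omega|X-t|)^{-N}\le Cf/\omega+(\omega r/2)^{-N}\le C'f/\omega.$$
Now apply Lemma 2 and (7), noting that $\omega^2/\mu=\omega^2/m+O(1)$. This proves the bound on $\mathbb ER^2$. The term $C/m$ accounts for $u_3'$ and the negligible remainder.

For the bias, let $G=F$ if $k=2$, and let $G$ be an antiderivative of $F$ if $k=3$. By Fubini's theorem,
$$\mathbb E(u_{k,\omega}-u_k)(t-X)=(G*J_\omega-G)(t).$$
Let $\tilde G$ equal $G$ on $[t-r/2,t+r/2]$, continued on each side by its Taylor polynomial of degree $k-1$. Then $\|\tilde G^{(k)}\|_\infty\le c_2$. The difference $(G-\tilde G)(t-y)$ vanishes for $|y|\le r/2$ and is $O(r^{-1}(1+y^2))$ elsewhere. Its integral against $J_\omega$ is negligible because $\omega r\ge\varepsilon^{-c}$. Lemma 1, rescaled and applied to $\tilde G$, yields

$$|\mathbb E(u_{k,\omega}-u_k)(t-X)|\le(1+\eta)c_2K_k\omega^{-k}+\mathrm{negl}.\tag{8}$$

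The first claim of Lemma 2 completes the proof. ∎

### A.4 Proof of Proposition 1

Each step below uses its own block of arms. Every arm is pulled $m$ times, so the procedure is offline.

**Locating a quantile.** Let $q$ be a regular quantile at level $p$. Compute $\tilde X$ on $\lceil L/r^2\rceil$ arms. By (6), $\mathbb P(|\tilde X-X|>r/8)$ is negligible. Hence the distribution function of $\tilde X$ is at most $p-c_1r/10$ at $q-r/4$, and at least $p+c_1r/10$ at $q+r/4$. By Chebyshev's inequality, the empirical $p$-quantile is within $r/4$ of $q$ with probability $1-O(1/L)$. This uses $O(mL/r^2)=o(\varepsilon^{-2})$ pulls.

Now bisect the interval of radius $r/4$ around this estimate $O(L)$ times. At each midpoint $t$, compare an estimate of $F(t)$ with $p$. Suppose each comparison with $|t-q|>y$ is correct with probability $1-o(1/L)$. Then, with probability $1-o(1)$, the interval always meets $[q-y,q+y]$, and the output is within $y+\varepsilon^2$ of $q$.

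For the trimmed mean, estimate $F(t)$ by averaging $W_m[u_{2,\sqrt m}(t-\cdot)]$ over $\lceil\varepsilon^{-5/4}\rceil$ arms. By Lemma 3, the bias is $O(1/m)=O(\varepsilon^{2/3}L)$ and the variance is $O(\varepsilon^{5/4})$. We may therefore take $y=\varepsilon^{3/5}$. With $o(\varepsilon^{-2})$ pulls we obtain $t=(t_1,t_2)$ for which the remainder in (3) is $o(\varepsilon)$.

**Part (a).** Choose $\lambda<\rho^{-1/2}$ and $\eta$ with $(1+\eta)\lambda^{-k}<\beta$, and set $\omega=\lambda\omega_*$. By (4), $\mathbb ER^2=o(f)$.

For the trimmed mean, substitute into (3) the average of $W_m[w_{t,\omega}]$ over the remaining arms. Each term is $w_t(X_i)$ plus the difference of two errors $R$. Their centered averages are $o_{\mathbb P}(\varepsilon)$. The centered average of $(w_t-w_q)(X_i)$ is also $o_{\mathbb P}(\varepsilon)$, since $\|w_t-w_q\|_\infty\to0$. This gives the expansion, with $\varepsilon B$ the conditional bias due to the two errors $R$.

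For the median, let $\hat F(t)$ denote an average of $W_m[u_{2,\omega}(t-\cdot)]$. On $\lfloor n/L^2\rfloor$ arms, its error exceeds $f\varepsilon L^2$ with probability $O(L^{-2})$. Bisection therefore gives $t=q+O(\varepsilon L^2)$. Two more blocks of this size give
$$\hat f=\frac{\hat F(t+\sqrt\varepsilon)-\hat F(t)}{\sqrt\varepsilon}=f\big(1+O(\sqrt\varepsilon L^2)\big)$$
with probability $1-o(1)$. So far $o(n)$ arms have been used. Recompute $\hat F(t)$ on the rest, and return $\hat g=t+(1/2-\hat F(t))/\hat f$. The interval between $t$ and $q$ has probability $o(1)$, so
$$\hat F(t)-1/2=f(t-q)-f\varepsilon Z+\mathbb E[R\mid t]+o_{\mathbb P}(f\varepsilon).$$
The expansion follows with $\varepsilon B=-\mathbb E[R\mid t]/f$.

In both cases set $B=0$ if a preliminary step fails. Then $B$ depends only on the preliminary blocks, and $|B|\le\beta$ by (4).

**Part (b).** Choose $\lambda>1$ with $\gamma\rho(\lambda^2-1)<\theta/2$. Then choose $\eta$ and $\beta$ with $(1+\eta)\lambda^{-k}<\beta<1$. By (4), averages over $\lfloor n/L^2\rfloor$ arms have variance $O(f\varepsilon^{2+\theta/2})$. For the median, use bisection with $y=\beta\varepsilon$. For the trimmed mean, use (3) as above. In both cases the error is at most $(\beta+o(1))\varepsilon$ with probability $1-o(1)$. ∎

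## B Proof of the upper bound for online algorithms

We prove Proposition 2. Take $\lambda>1$ and $\eta>0$ with $(1+\eta)\lambda^{-k}<1$, and put $\omega=\lambda\omega_*$. The preliminary steps of Appendix A.4 respect the cap and cost $o(\varepsilon^{-2})$ pulls. As in part (b) there, it suffices to estimate $\mathbb Eu_{2,\omega}(t-X)$ at $O(L)$ points, or $\mathbb Ew_{t,\omega}(X)$ once, with negligible bias and variance at most $\varepsilon^{2+\eta-o(1)}$. Each point $t$ involved is within $r/2$ of a regular quantile, so
$$\mathbb P(|X-t|\le y)\le4y/r=\varepsilon^{-o(1)}y\qquad\text{for all }y>0.$$

Let $\omega_\ell=2^\ell\omega_0$ run from $\omega_0\in[1,2)$ up to $\omega$. Put $m_\ell=\min\{m,\lceil L^6\omega_\ell^2\rceil\}$. Each pair $(\omega_\ell,m_\ell)$ meets the conditions of Lemma 2.

The base function, $u_{2,\omega_0}(t-\cdot)$ or $w_{t,\omega_0}$, is bounded and has $j$th derivative $O(2^j)$. We estimate its mean from $\lceil\varepsilon^{-2-\eta}\rceil$ arms with $m_0$ pulls each. What remains is a sum of $O(L)$ terms $\pm\mathbb E\phi_\ell(X)$, where
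$$\phi_\ell=(u_{k,\omega_\ell}-u_{k,\omega_{\ell-1}})(t-\cdot).$$
By (7) and Lemma 2, the statistic $W=W_{m_\ell}[\phi_\ell]$ satisfies, for every $N$,

$$\mathbb E[W^2\mid\text{arm}]\le C_N\,\omega_\ell^{4-2k}e^{\omega_\ell^2/m_\ell}(1+\omega_\ell|X-t|)^{-N}+\mathrm{negl}.\tag{9}$$

Hence $\mathbb EW^2\le\varepsilon^{-o(1)}V_\ell$, where $V_\ell=\omega_\ell^{3-2k}e^{\omega_\ell^2/m_\ell}$.

At level $\ell$ we screen each arm as follows. For $i=0,\dots,\ell-1$, compute the median of means $\tilde X_i$ of Algorithm 1 from the first $m_i$ pulls. If $|\tilde X_i-t|>2\varepsilon^{-\eta}/\omega_i$, abandon the arm and record zero. If the arm survives, complete its $m_\ell$ pulls and record $W$. By (6), the probability that $|\tilde X_i-X|>\varepsilon^{-\eta}/\omega_i$ for some $i$ is negligible.

By the Cauchy–Schwarz inequality, screening changes the mean given the arm by at most
$$\big(\mathbb E[W^2\mid\text{arm}]\ \mathbb P(\text{abandoned}\mid\text{arm})\big)^{1/2}.$$
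If $|X-t|\le\varepsilon^{-\eta}/\omega_\ell$, the second factor is negligible and the first is polynomial in $1/\varepsilon$. Otherwise the first factor is negligible by (9). The added bias is therefore negligible. The expected number of pulls of one arm is at most
$$m_0+\sum_{i<\ell}m_{i+1}\Big(\mathbb P\big(|X-t|\le3\varepsilon^{-\eta}/\omega_i\big)+\mathrm{negl}\Big)\le\varepsilon^{-\eta-o(1)}\omega_\ell.$$

Use $\lceil V_\ell\,\varepsilon^{-2-\eta}\rceil$ arms at level $\ell$. This gives the required variance, and the expected cost of the level is at most
$$\varepsilon^{-2-2\eta-o(1)}\,\omega_\ell^{4-2k}e^{\omega_\ell^2/m_\ell}.$$
If $m_\ell<m$, this is at most $\varepsilon^{-2-2\eta-o(1)}$. If $m_\ell=m$, then $\omega_\ell=\varepsilon^{-1/k+o(1)}$, and it is at most $\varepsilon^{-4/k-\gamma\rho\lambda^2-2\eta-o(1)}$.

Take $\lambda-1$ and $\eta$ small in terms of $\theta$, and stop the algorithm if it reaches the stated budget. By Markov's inequality this happens with probability $o(1)$. ∎

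## C Proofs in Section 4

### C.1 Proof of Lemma 4

**Base density and tilt.** Take an even density $f_0\ge c_0e^{-|x|}$, with $c_0>0$, that equals a constant $f>c_1$ near the relevant quantiles. Write $F_0$ for its distribution function. For the median, take $f$ close to $c_1$. For the trimmed mean, take $f<c_3$, place the quantiles at $\pm q$ with $q$ just below $c_4$, and put nearly all the mass of $[-q,q]$ close to its endpoints.

In both cases $g(F_0)=0$, the function $\psi=\psi_{F_0}$ is odd almost everywhere, and $\int\psi^2f_0$ can be made arbitrarily close to $V$. Approximate $\psi/\int\psi^2f_0$ in $L^2(f_0)$ by an odd bounded Lipschitz function $\zeta$, normalized so that $\int\zeta\psi f_0=1$. This gives (a).

**Oscillation.** The Euler spline
$$\frac4\pi\sum_{j\ge0}(-1)^{j(k+1)}\frac{\cos((2j+1)x)}{(2j+1)^{k+1}}$$
equals $K_k$ at zero, and its $k$th derivative is a square wave of height one. Its Fejér means converge uniformly and keep the bound on the derivative. So every value in $(0,K_k)$ equals $P(0)$ for some real trigonometric polynomial $P$ with integer frequencies, no constant term, and $\|P^{(k)}\|_\infty<1$. Choose $P(0)=K_2\beta\lambda^2f/c_1$ for the median and $P(0)=K_3\beta\lambda^3$ for the trimmed mean. With $\omega=\lambda\omega_*$, define
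$$H(x)=c_2\omega^{-k}P(\omega x)e^{-x^2/(2\tau^2)},\qquad h(x)=\begin{cases}-H'(x),&k=2,\\ H''(x+q)-H''(x-q),&k=3.\end{cases}$$

**Part (c).** Put $s^2=\sigma^2+\tau^2\le2$. Completing the square gives
$$\big(e^{i\nu x-x^2/(2\tau^2)}*\varphi_\sigma\big)(y)=\frac\tau s\exp\Big(-\frac{y^2}{2s^2}+\frac{i\nu\tau^2y}{s^2}-\frac{\nu^2\sigma^2\tau^2}{2s^2}\Big).$$
The finitely many frequencies in $H$ satisfy $\omega\le|\nu|\le C\omega$, and $1/s\le\omega$. Differentiating $k-1$ times gives
$$|(H^{(k-1)}*\varphi_\sigma)(y)|\le\frac{C\tau}{s\,\omega}\exp\Big(-\frac{y^2}{4s^2}-\frac Q2\Big).$$
Also $f_0*\varphi_\sigma\ge c\,e^{-|y|}$ for $\sigma\le1$. Dividing and using $\tau\le s$ gives the uniform bound. Integrating gives $\chi_\sigma^2\le C\tau^2s^{-1}\omega^{-2}e^{-Q}$, which implies the second bound.

**Part (b).** We have $\int h=0$, and $\|h/f_0\|_\infty\to0$ by part (c) with $\sigma=0$. So the stated function is a density. Write $F=F_{\theta,\iota}$.

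Since $\omega\tau\ge\lambda L$, Leibniz's rule gives $\|H^{(k)}\|_\infty\le c_2\|P^{(k)}\|_\infty+O(1/L)$. Since $\tau\to0$, a bump centered at one quantile contributes $o(1)$ to $h'$ near the other. On fixed neighborhoods of the quantiles of $F_0$, the density is therefore $f+o(1)$ and has Lipschitz constant below $c_2$. The quantiles move by $O(\|F-F_0\|_\infty)=O(\varepsilon^{2/k})$. Thus $F\in\mathcal F$.

The integral $\int\psi h$ equals $H(0)/f$ for the median and $2H(0)/(1-2\alpha)+o(\varepsilon)$ for the trimmed mean. By the choice of $P(0)$, both are $(\beta+o(1))\varepsilon$. Hence
$$\int\psi\,dF=(\theta+\iota\beta+o(1))\varepsilon.$$
Finally, $g(F)=\int\psi\,dF+o(\varepsilon)$. For the median this follows from $F(0)=1/2-f\int\psi\,dF$ and $F'=f+o(1)$ near zero. For the trimmed mean it follows from (3) at $t=(-q,q)$, whose remainder is $O(\varepsilon^{4/3})$. ∎

### C.2 Proof of Theorem 1

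By passing to subsequences, we may assume $\rho\to\rho_0\in[0,\infty]$.

**Upper bounds on the divergence.** Let $p_0=f_0*\varphi_\sigma$. After convolution, $F_{\theta,\iota}$ and $F_{-\theta,-\iota}$ have densities $p_0(1\pm v)$, where
$$v=\theta\varepsilon\,\frac{(\zeta f_0)*\varphi_\sigma}{p_0}+\iota v_\sigma,\qquad\|v\|_\infty\to0.$$
Since $\int vp_0=0$, their divergence is $(2+o(1))\int v^2p_0$. By the inequalities of Jensen and Minkowski, it is at most

$$(2+o(1))\Big(|\theta|\varepsilon\sqrt{(1+\eta)/V}+|\iota|\chi_\sigma\Big)^2.\tag{10}$$

If $\theta+\iota\beta>1$, the two values of $g$ are more than $2\varepsilon$ apart.

If $\rho_0=0$, take $\iota=0$ and let $\theta\downarrow1$ and $\eta\downarrow0$. Otherwise take $\iota=1$ and $\tau=\max\{L/\omega_*,\sigma\sqrt L\}$. Then $Q\sim\gamma\rho\lambda^2L$ and $\tau\omega_*\le L\max\{1,\sqrt\rho\}$. Since $\omega_*^{-3}\asymp\varepsilon^{2-\gamma}$,

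$$\chi_\sigma^2\le\varepsilon^{(1+o(1))\,(2+\gamma(\rho\lambda^2-1))}.\tag{11}$$

For $\rho\le1$, choose $\lambda>\rho_0^{-1/2}$, so that $\chi_\sigma=o(\varepsilon)$. Any $\beta<\rho_0^{k/2}$ is allowed for a suitable such $\lambda$. We can therefore let $\theta\downarrow1-\rho_0^{k/2}$ and $\eta\downarrow0$ in (10). For $\rho\ge1$, take $\theta=0$, $\lambda<1$ and $1<\beta<\lambda^{-k}$, and let $\lambda\uparrow1$.

**Lower bounds for finite $\rho_0$.** Let $F_1,F_2$ be any pair in (1), and let $\Delta$ be its divergence. Assume $g(F_2)>g(F_1)$, since the other case is symmetric. Suppose first that $\rho_0>0$, and put $m=\lfloor\sigma^{-2}\rfloor$. By sufficiency and data processing, the divergence between the observations of $n$ Gaussian arms with $m$ pulls each is at most $n\Delta$. Hence every event $E$ satisfies
$$n\Delta\ge\mathbb P_1(E)\log\frac1{\mathbb P_2(E)}-\log2.$$

If $\rho_0<1$, use Proposition 1(a) with $\rho_0^{k/2}<\beta<1$. For $0<z<2a(1-\beta)$, let $E=\{\hat g\le g(F_1)+(\beta+z/a)\varepsilon\}$. Then
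$$\mathbb P_1(E)\ge1-\bar\Phi(z)-o(1),\qquad\mathbb P_2(E)\le\bar\Phi\big(2a(1-\beta)-z\big)+o(1).$$
Using $\bar\Phi(x)\le e^{-x^2/2}$, we obtain
$$\liminf\frac\Delta{\varepsilon^2}\ge\frac{(1-\bar\Phi(z))\,(2a(1-\beta)-z)^2/2-\log2}{a^2V}.$$
Let $a\to\infty$, then $z\to\infty$, then $\beta\downarrow\rho_0^{k/2}$. This proves the claim for $0<\rho_0<1$. The case $\rho_0=0$ follows because $\mathrm{KL}_\sigma$ is nonincreasing in $\sigma$. At $\rho_0=1$ the first line of the theorem needs no lower bound.

If $1\le\rho_0<\infty$, Proposition 1(b) gives a test with vanishing errors. Thus $\Delta\ge\varepsilon^{2+\gamma(\rho_0-1)+\theta}$ for every $\theta>0$ and small $\varepsilon$.

**Lower bound for $\rho_0=\infty$.** Take $\omega=\lambda\omega_*$ with $\lambda>1$, and $\eta$ with $(1+\eta)\lambda^{-k}<1$. Suppose $\|\phi^{(j)}\|_\infty\le C\omega^j$ for all $j\ge0$. The function
$$\phi^\sharp=\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}\phi^{(2j)}$$
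is bounded by $Ce^{\omega^2\sigma^2/2}$, and termwise Taylor expansion shows that $\phi^\sharp*\varphi_\sigma=\phi$. Pinsker's inequality gives
$$\Delta\ge c\,e^{-\omega^2\sigma^2}\Big(\int\phi\,d(F_1-F_2)\Big)^2.$$
Since $\omega^2\sigma^2=\lambda^2\gamma\rho L$, it suffices to find such a $\phi$ with $|\int\phi\,d(F_1-F_2)|\ge c\varepsilon$, and then let $\lambda\downarrow1$. There are three cases.

1. Two corresponding quantiles are more than $r/2$ apart. Let $t$ be their midpoint and take $\phi=(u_2*J^+_\omega)(t-\cdot)$, where $J^+\in\mathcal D$ is a probability density. Up to negligible terms, $\int\phi\,dF_i$ lies between $F_i(t-r/8)$ and $F_i(t+r/8)$. The two integrals therefore differ by at least $cr$.
2. Case 1 fails, and either $g$ is the median or two corresponding quantiles are more than $\varepsilon^{3/5}$ apart. Take $\phi=u_{2,\omega}(t-\cdot)$, with $t$ that quantile of $F_1$. Then $|F_1(t)-F_2(t)|$ is at least $(2-o(1))c_1\varepsilon$ or $c\varepsilon^{3/5}$, respectively. This exceeds the sum of the two biases in (8) by at least $c\varepsilon$.
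3. Otherwise, take $\phi=w_{t,\omega}$ with $t$ the quantiles of $F_1$. By (3) and (8), the difference is at least $2(1-2\alpha)(1-(1+\eta)\lambda^{-3}-o(1))\varepsilon$. ∎

### C.3 Proof of Theorem 2

**Upper bound.** Take a feasible pair $(a,\rho)$ in (5) and increase $a$ slightly. Then choose $\beta\in(\rho^{k/2},1)$ with $\bar\Phi(a(1-\beta))+\bar\Phi(a(1+\beta))<\delta$. For a centered normal $Z$ and a constant $B$ with $|B|<1$, the probability $\mathbb P(|Z+B|>1)$ increases with $|B|$ and with the variance. Hence the estimator of Proposition 1(a) is PAC for small $\varepsilon$. It uses $nm\sim(a^2/\rho)Vm_*/\varepsilon^2$ pulls.

**Lower bound.** Consider PAC algorithms with $nm=O(m_*/\varepsilon^2)$ along a sequence $\varepsilon\to0$. Pass to a subsequence on which $n\varepsilon^2/V\to a^2$ and $m_*/m\to\rho$, with limits in $[0,\infty]$. It suffices to show that $(a,\rho)$ is feasible in (5).

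Suppose $\rho=\infty$. Use the pair $F_{0,\pm1}$ with $\beta=2$, $\lambda=1/2$ and $\tau=L/\omega_*$. At $\sigma=m^{-1/2}$ we have $Q/L\to\infty$, so the divergence (10) is negligible. Since $n=O(\varepsilon^{-3})$, the two laws of the data have vanishing total variation distance. This contradicts $\delta<1/2$. Thus $\rho$ is finite, and so is $a$. The pair $F_{\pm2,0}$ excludes $a=0$ in the same way. The bound on $nm$ then forces $\rho>0$.

Fix $\beta<\min\{1,\rho^{k/2}\}$ and $\lambda$ with $\rho^{-1/2}<\lambda<\beta^{-1/k}$. With $\tau$ as in (11), we have $n\chi_\sigma^2\to0$. For each fixed $\theta$, the laws of the data under $F_{\theta,\pm1}$ are therefore within $o(1)$ in total variation of the law under $F_{\theta,0}$. Averaging the PAC guarantees at $F_{\theta,1}$ and $F_{\theta,-1}$ gives
$$\limsup\ \mathbb E_{F_{\theta,0}}\,\ell(\hat g/\varepsilon-\theta)\le\delta,$$
where
$$\ell(x)=\tfrac12\sum_\pm\mathbf 1\{|x\pm\beta|>1+\eta\}=\tfrac12\sum_\pm\mathbf 1\{|x|>1+\eta\pm\beta\}.$$
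This loss is even and nondecreasing in $|x|$.

Regard $\hat g$ as a randomized function of the noiseless means $X_1,\dots,X_n$. The family $f_0(1+\vartheta\zeta)$ is differentiable in quadratic mean at $\vartheta=0$, with Fisher information $I=\int\zeta^2f_0\le(1+\eta)/V$. We apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For such a family and loss, and for any estimators, it gives
$$\sup_{S\subset\mathbb R\text{ finite}}\ \liminf\ \max_{\theta\in S}\ \mathbb E_{F_{\theta,0}}\,\ell(\hat g/\varepsilon-\theta)\ge\mathbb E\,\ell\Big(\mathcal N\Big(0,\frac1{a^2VI}\Big)\Big),$$
because $n\varepsilon^2I\to a^2VI$. Letting $\eta\downarrow0$ yields
$$\bar\Phi(a(1-\beta))+\bar\Phi(a(1+\beta))\le\delta.$$
If $\rho\ge1$, letting $\beta\uparrow1$ contradicts $\delta<1/2$. So $\rho<1$, and letting $\beta\uparrow\rho^{k/2}$ shows that $(a,\rho)$ is feasible. ∎

### C.4 Proof of Theorem 3

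Proposition 2 gives the upper bound. For the lower bound, consider a PAC algorithm with budget $T$. It sees at most $T$ arms, and $D_{\rm KL}(F_{2,0}\|F_{-2,0})=O(\varepsilon^2)$. By data processing and Pinsker's inequality, $T\ge c\varepsilon^{-2}$.

For the other term, use the pair $F_{0,\pm1}$ with $\lambda<1$, $1<\beta<\lambda^{-k}$ and $\tau=L/\omega_*$. The likelihood ratio of the first $j$ pulls of an arm is $(1+v_{1/\sqrt j})/(1-v_{1/\sqrt j})$, evaluated at their mean. Put $m'=\lfloor m/L\rfloor$. At $\sigma=1/\sqrt{m'}$ we have $Q\asymp L^2$, so Lemma 4(c) gives
$$\|v_{1/\sqrt{m'}}\|_\infty=\mathrm{negl},\qquad\|v_{1/\sqrt m}\|_\infty^2\le\varepsilon^{2/k+\gamma\rho\lambda^2+o(1)}.$$

Give the learner extra information. Its first pull of an arm reveals that arm's first $m'$ rewards, and its $(m'+1)$st pull reveals the remaining $m-m'$. There are at most $T$ disclosures of the first kind and at most $T/m'$ of the second.

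Arms are independent. Given the history, the likelihood ratio of a first disclosure is thus the ratio above with $j=m'$. The likelihood ratio of a second disclosure is the ratio with $j=m$ divided by the ratio with $j=m'$. Two laws whose likelihood ratio lies in $[1-y,1+y]$ have divergence at most $y^2$. Our bounds on these ratios hold for every history, so the chain rule bounds the total divergence by
$$T\cdot\mathrm{negl}+\frac T{m'}\,\varepsilon^{2/k+\gamma\rho\lambda^2+o(1)}=T\,\varepsilon^{4/k+\gamma\rho\lambda^2+o(1)}.$$
The two values of $g$ are more than $2\varepsilon$ apart, so by Pinsker's inequality this divergence is at least $2(1-2\delta)^2$. Letting $\lambda\uparrow1$ gives $T\ge\varepsilon^{-4/k-\gamma\rho+o(1)}$. ∎
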